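\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A Simple Proof of the Expressivity of Height\\ in ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fan, Li, Xiong, and Zeng showed that a univariate ReLU network with $K$ layers, each made of $W$ chains of $H$ linked neurons, has at most $((2^H-1)W+1)^K$ linear pieces. For several special sizes, they also constructed networks that beat the bound $(HW+1)^K$, which holds without links. We prove their bound in one paragraph, by observing that a chain only ever outputs zero or an alternating sum of its inputs. The argument gives the stronger bound $(WH(H+1)/2+1)^K$. A single construction then separates linked from unlinked networks for all $W,K\ge1$ and $H\ge2$, and a variant attains our bound exactly when $W\ge3$. Lastly, we derive their polynomial approximation theorem, with a better rate, from one telescoping identity.
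\end{abstract}

\noindent\textbf{\textit{Impact Statement}}---Links inside a layer cost almost nothing, so it is useful to know exactly what they provide. The proofs here show that the answer depends on the wiring. Head-to-tail links make the number of pieces per layer quadratic in the height, and exponential gains require richer links.

\section{INTRODUCTION}

\IEEEPARstart{T}{he} size of a neural network is usually described by its width and depth. Fan, Li, Xiong, and Zeng \cite{fan} added a third dimension, height, by linking neurons inside a layer. They call the resulting networks 3D and the ordinary ones 2D. When every link has the fixed weight $-1$, the two kinds of network have the same neurons and the same trainable parameters. How much more can the 3D network express?

The main theorem of \cite{fan}, Theorem~7 in the arXiv numbering, concerns univariate networks whose $k$-th layer consists of $w_k$ chains of height $H_k$. It bounds the number of linear pieces by
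\begin{equation}\label{eq:old}
\prod_{k=1}^K\bigl((2^{H_k}-1)w_k+1\bigr).
\end{equation}
Its proof tracks inherited and newly created breakpoints through two lemmas and an induction, and is written out for height $2$. Five separate constructions (Propositions 10--14) then show that 3D networks can outdo 2D networks. They cover the cases $H=2$, $W=K=1$, and $(W,H)=(1,4)$. A second result (Theorems 17 and 18) approximates products, using more general links.

This paper gives shorter, self-contained proofs of stronger statements, summarized in Table~\ref{tab}. It makes three contributions.

\begin{enumerate}
\item We prove \eqref{eq:old} for all widths and heights, without lemmas and without tracking breakpoints (Theorem~\ref{thm:upper}).
\item We obtain the separation for every size from one recursive step, with no hand-tuned coefficients (Theorem~\ref{thm:lower}). A variant determines the exact maximum for $W\ge3$ (Proposition~\ref{prop:exact}).
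\item We prove the approximation result without interpolation or triangulation (Theorems~\ref{thm:prod} and~\ref{thm:poly}).
\end{enumerate}

\begin{table}[t]
\centering\footnotesize
\caption{Results for depth $K$ and height $H$, with $N=H(H+1)/2$. The first three rows count pieces for $W$ chains per layer. The last row allows general links.}
\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c}
\hline
 & Fan et al. \cite{fan} & This paper\\ \hline
Upper bound & $((2^H-1)W+1)^K$ & $(NW+1)^K$\\
Construction & special sizes & $(NW)^K+1$, all sizes\\
Bound attained & $H=K=2$ & all $H,K$, if $W\ge3$\\
Error for $xy$ & $\frac12\,4^{-KH}$ & $9^{-KH}$\\ \hline
\end{tabular}
\end{table}

\section{RELATED WORK}

\textbf{Counting pieces.} Refining a partition of the input one layer at a time is a standard method \cite{raghu,chen,serra}. So is multiplying oscillations by composing layers \cite{montufar,telgarsky}. We use both. Chen \cite{chen} and Serra et al. \cite{serra} proved that $\prod_k(w_k+1)$ is the exact maximum for 2D networks with all $w_k\ge3$. The device of reversing one ReLU to gain the last piece, used in Proposition~\ref{prop:exact}, comes from those works.

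\textbf{The role of height.} The closest work is \cite{fan}, and we know of no other proof of its piece counts. Its Proposition~13 builds a single chain with $H(H+1)/2+1$ pieces and refers to this number as a bound, although no such upper bound is proved there. A quadratic bound may have been stated in the earlier version of that preprint, \emph{Rethink Depth Separation with Intra-layer Links}, which we have not been able to consult. We therefore claim no priority for the quadratic count itself.

\textbf{Approximating products.} Yarotsky \cite{yarotsky} approximated $x^2$ by a sum of sawtooth functions and obtained products by polarization. Both \cite{fan} and its sequel \cite{li} implement this construction with intra-layer links, and use a triangulation of the square to control the range of the product. Folding is developed as a general method in \cite{huybrechs}, and functional equations for polynomials are iterated in \cite{despres,huang}. Section~\ref{sec:approx} uses these ideas. Its simplification comes from choosing an odd fold, for which the error and the range can be read from the same formula.

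\section{Notation and Definition}

\noindent\textbf{Notation 1} (Pieces). Let $\sigma(t)=\max\{t,0\}$. Piecewise linear (PWL) functions are continuous and have finitely many pieces. A piece is a maximal interval on which the function is affine.

\begin{definition}[3D networks \cite{fan}]
A 3D network of depth $K$ has $K$ hidden layers, each divided into floors. A neuron applies $\sigma$ to an affine function of the preceding layer and of the lower floors of its own layer. The output is an affine function of the last layer. The width is the largest number of neurons on a floor, and the height is the largest number of floors in a layer.
\end{definition}

\begin{definition}[Chain networks]
A \emph{chain} of height $H$ consists of neurons $f_1,\dots,f_H$ with
\begin{equation}\label{eq:chain}
f_h=\sigma(g_h-f_{h-1}),\qquad f_0=0,
\end{equation}
where the $g_h$ are affine functions of the preceding layer. In a \emph{chain network}, the $k$-th layer consists of $w_k$ chains of height $H_k$. We write
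\[
n_k=w_k\binom{H_k+1}{2}.
\]
\end{definition}

Chain networks are exactly the networks of \cite[Theorem 7]{fan}, in which consecutive floors are joined by a negative identity matrix. A 2D network is a chain network of height $1$.

\noindent\textbf{Notation 2} (Crossings). A \emph{crossing} of a PWL function $\phi$ is an interval $[y,z]$ with $\phi(y)\phi(z)<0$. We say that $\phi$ \emph{has $p$ crossings} if it has at least $p$ with disjoint interiors. If $\phi_M\to\phi$ pointwise, these intervals are also crossings of $\phi_M$ for all large $M$.

\section{Counting Mechanism of Height}

Two observations about \eqref{eq:chain} guide the proofs.

$\bullet$ An inactive neuron cuts its chain. The pre-activation on floor $h$ therefore depends only on the nearest inactive floor below it. This leaves $h$ possible formulas, although the lower floors have $2^{h-1}$ activation patterns.

$\bullet$ A steep neuron inserted under a chain of height $h$ can switch all $h$ neurons above it while $x$ hardly moves. This yields $h+1$ new crossings and changes nothing to their left.

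Both observations lead to the sum $1+2+\dots+H$.

\section{Height Increases the Number of Pieces}

\subsection{Upper Bound Estimation}

\begin{theorem}[Upper bound of chain networks]\label{thm:upper}
A function $\mathbb R\to\mathbb R$ computed by a chain network has at most
\[
\prod_{k=1}^K(n_k+1)\;\le\;\prod_{k=1}^K\bigl((2^{H_k}-1)w_k+1\bigr)
\]
pieces.
\end{theorem}

\begin{proof}
Let $I$ be an interval on which the input of layer $k$ is affine. For each chain of that layer, form the sums
\[
S_{i,h}=g_h-g_{h-1}+\dots+(-1)^{h-i}g_i,\quad 1\le i\le h\le H_k .
\]
These are $n_k$ affine functions on $I$, so they cut $I$ into at most $n_k+1$ intervals on which none of them changes sign. On such an interval, if $f_{h-1}$ is $0$ or $S_{i,h-1}$, then $g_h-f_{h-1}$ is $S_{h,h}$ or $S_{i,h}$, which $\sigma$ either keeps or replaces by $0$. Since $f_0=0$, every neuron of the layer is affine there. Starting from $I=\mathbb R$ and applying this for $k=1,\dots,K$ gives the first bound. The second follows from $1+2+\dots+H\le 1+2+4+\dots+2^{H-1}$.
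\end{proof}

\textbf{Remark 1.} Taking $H_k=1$ gives the 2D bound $\prod_k(w_k+1)$. The proof also works for inputs in $\mathbb R^d$, with convex cells in place of intervals, because $n$ hyperplanes cut $\mathbb R^d$ into at most $\sum_{j=0}^d\binom nj$ cells \cite{zaslavsky}. It gives at most $\prod_k\sum_{j=0}^d\binom{n_k}{j}$ linear regions, which implies the height-$2$ bound in the supplement of \cite{fan}.

\subsection{Tightness of the Bound}

\begin{lemma}[Adding a chain]\label{lem:add}
Let $\phi$ be PWL with $\phi(a)\ne0$, and let $H\ge1$. There is a chain of height $H$ with input $x$, and a linear combination $\psi$ of its neurons, such that $\psi=0$ on $(-\infty,a]$ and $\phi+\psi$ has $\binom{H+1}2$ crossings in $[a,\infty)$.
\end{lemma}

\begin{proof}
We build the chain from the top down. When it has $h$ neurons, let $\Phi_h(x,t)$ be the value of $\phi+\psi$ with $f_0=t$ in place of $f_0=0$. Thus $\Phi_0(x,t)=\phi(x)$, and inserting a new bottom neuron $u$ with output weight $c$ gives
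\[
\Phi_{h+1}(x,t)=\Phi_h(x,u)+cu,\quad u=\sigma\bigl(M(x-b)-t\bigr).
\]
We maintain a point $b\ge a$ such that
\begin{itemize}
\item[(i)] $\Phi_h(\cdot,0)$ has $\binom{h+1}2$ crossings in $[a,b]$;
\item[(ii)] $\Phi_h(b,\cdot)$ has $h$ crossings in $[0,\infty)$.
\end{itemize}
For $h=0$, take $b=a$.

Let $t_0$ be the right endpoint of the last crossing in (ii), or $0$ if $h=0$. Choose a small $c\ne0$ of sign opposite to $\Phi_h(b,t_0)$. Since $\Phi_h(b,s)$ is constant for large $s$, the function
\[
\Psi(s)=\Phi_h(b,s)+cs
\]
keeps the $h$ crossings and gains one more after $t_0$. All of them lie in some interval $[0,R]$.

Put $b'=b+R/M$. For $s\in[0,R]$, both $(x,t)=(b+s/M,0)$ and $(x,t)=(b',R-s)$ give $u=s$. Hence, as $M\to\infty$,
\begin{align*}
\Phi_{h+1}(b+s/M,0)&\to\Psi(s),\\
\Phi_{h+1}(b',R-s)&\to\Psi(s).
\end{align*}
For large $M$, the first limit gives $h+1$ new crossings in $[b,b']$, and the second gives (ii) for $h+1$ at $b'$. For $x\le b$ and $t=0$ we have $u=0$, so nothing changes there. Thus (i) holds for $h+1$ at $b'$, and $\psi$ still vanishes on $(-\infty,a]$.
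\end{proof}

\begin{theorem}[Separation for every size]\label{thm:lower}
For all $w_k,H_k\ge1$, some chain network has at least $1+\prod_kn_k$ pieces. In particular, for all $W,K\ge1$ and $H\ge2$, some chain network of width $W$, depth $K$, and height $H$ has more pieces than every 2D network of width $HW$ and depth $K$.
\end{theorem}

\begin{proof}
Start from the constant $1$ and apply Lemma~\ref{lem:add} $w_k$ times, each time moving $a$ to the right endpoint of the last crossing. This gives a one-layer function $\phi_k$ that has $n_k$ crossings and is constant near $-\infty$.

If $F$ has $p$ crossings and $\phi$ has $q$, then $\phi(\lambda F)$ has $pq$ for large $\lambda$. Indeed, on each crossing of $F$, the value $\lambda F$ travels from one side of the $q$ crossings of $\phi$ to the other, and its first visits to their endpoints occur in order. Composing $\phi_1,\dots,\phi_K$ in this way gives a chain network with $\prod_kn_k$ crossings.

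The interior of each crossing contains a zero of a nonconstant piece, and such a piece has at most one zero. So there are at least $\prod_kn_k$ nonconstant pieces, in addition to the constant piece near $-\infty$.

Finally, $W\binom{H+1}2\ge HW+1$ for $H\ge2$, while the 2D network has at most $(HW+1)^K$ pieces by Theorem~\ref{thm:upper}.
\end{proof}

\textbf{Remark 2.} Special cases of Theorem~\ref{thm:lower} give $1+\prod_k3w_k$, $3^K+1$, $\binom{H+1}2+1$, and $10^K+1$ pieces. These match or exceed the constructions in Propositions 11, 12, 13, and 14 of \cite{fan}, respectively.

The bound and the separation are now proved. The next result is not needed for either, and closes the remaining gap when there are at least three chains per layer.

\begin{proposition}[The exact maximum]\label{prop:exact}
If all $w_k\ge3$, some chain network has exactly $\prod_k(n_k+1)$ pieces.
\end{proposition}

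\begin{proof}
Let $N=\binom{H+1}2$. By Theorem~\ref{thm:upper} and the composition argument above, it suffices to obtain $wN+1$ crossings from one layer of $w\ge3$ chains.

First run the proof of Lemma~\ref{lem:add} with $\phi=1$, changing only the last step, $h=H-1$. For large $M$, the neuron just above $u$, if there is one, is inactive near $+\infty$. So the slope $\alpha$ of $\Phi_h(x,M(x-b))$ near $+\infty$ does not depend on $M$. Take $c=-\alpha/M$, which cancels this slope. Since $c\to0$, the step adds $h$ crossings for large $M$. We obtain a one-chain function $\omega$ that has $N-1$ crossings and is constant near each of $\pm\infty$. After adding a small constant and translating, $\omega(\pm\infty)\neq0$ and the bottom neuron is a positive multiple of $\sigma(x)$.

Let $\theta=-\operatorname{sign}(\omega(-\infty)\omega(+\infty))$. Put $m_0=2-\theta$, $m_2=2$, and $m_j=\theta^j$ for all other $j$. Then $m_j$ has sign $\theta^j$, and $m_3-m_2=-m_0$. Let $\omega_3(x)=\omega(-x)$ and $\omega_j=\omega$ for $j\ne3$.

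We construct $F_j$ with $jN+1$ crossings and slope $m_j$ near $+\infty$, starting from $F_0(x)=m_0x$. Given $F_{j-1}$, choose $b_j$ beyond its crossings so that $y_j=F_{j-1}(b_j)$ has sign $\theta^{j-1}$, and set
\begin{align*}
F_j(x)={}&F_{j-1}(x)+(m_j-m_{j-1})\,\sigma(x-b_j)\\
&+y_j\left(\frac{\omega_j(M(x-b_j))}{\omega_j(-\infty)}-1\right).
\end{align*}
For large $M$ the old crossings are untouched. Moreover, $F_j(b_j+s/M)\to y_j\omega_j(s)/\omega_j(-\infty)$. This gives $N-1$ new crossings, followed by a point where $F_j$ has sign $-\theta^j$. The final slope $m_j$ gives one more.

For $j\ne3$, one chain and the output bias supply both added terms. For $j=3$, the ReLU term combines with $F_0$:
\[
m_0x-m_0\sigma(x-b_3)=m_0b_3-m_0\sigma(b_3-x).
\]
Here $\sigma(b_3-x)$ is a multiple of the bottom neuron of the reflected chain. Hence $w$ chains compute $F_w$.
\end{proof}

\textbf{Remark 3.} The case $H=K=2$ gives Proposition~10 of \cite{fan} for $W\ge3$. That proposition is also stated for $W=2$, but its proof uses at least three chains in the first layer, and the case $W=2$ is false. To reach $49$ pieces, both first-layer chains would need three breakpoints, and some affine combination $g$ of their neurons would have to change sign inside all seven resulting intervals. Since $g_2-\sigma(g_1)$ is concave, both top neurons would then vanish on the two unbounded intervals. There $g$ agrees with an affine combination of two plain ReLUs whose end slopes are nonzero and of equal sign. Such a combination is monotone, so it cannot change sign on both intervals.

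\section{Height Improves the Approximation Rate}\label{sec:approx}

As in the corresponding part of \cite{fan}, links may now have arbitrary weights and may skip floors. The proof has three steps.

\textbf{Step 1. Folding.} For $c>0$, let
\[
T_c(t)=t-2\sigma(t-c)+2\sigma(-t-c).
\]
It equals $t$ on $[-c,c]$, $2c-t$ to the right, and $-2c-t$ to the left. So $T_c$ is odd and $1$-Lipschitz, maps $[-3c,3c]$ into $[-c,c]$, and satisfies
\begin{equation}\label{eq:fold}
t^2-T_c(t)^2=4c\bigl(\sigma(t-c)+\sigma(-t-c)\bigr).
\end{equation}
For $t\in[-1,1]$, write $t_0=t$ and $t_j=T_{3^{-j}}(t_{j-1})$, so that $|t_j|\le3^{-j}$. Summing \eqref{eq:fold} shows that $t^2-t_j^2$ is a nonnegative linear combination of the $2j$ neurons used in these folds.

\textbf{Step 2. Two factors.}

\begin{theorem}[Product of two numbers]\label{thm:prod}
For all $K,H\ge1$, a 3D network of width $7$, depth $K$, and height $H$ computes a function $P:[0,1]^2\to[0,1]$ with
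\[
|P(x,y)-xy|\le\min\{9^{-KH},\,xy\}.
\]
In particular, $P(x,y)=0$ whenever $xy=0$.
\end{theorem}

\begin{proof}
Fold $a=(x+y)/2$ and $b=(x-y)/2$, and put
\[
P_j=(a^2-a_j^2)-(b^2-b_j^2)=xy-(a_j^2-b_j^2).
\]
The error $|a_j^2-b_j^2|$ is at most $9^{-j}$. Since the folds are odd and $1$-Lipschitz, we also have
\[
|a_j+b_j|\,|a_j-b_j|\le|a+b|\,|a-b|=xy.
\]
Hence $P_j\ge0$. Moreover, $P_j\le a^2\le1$ because $b_j^2\le b^2$.

Take $P=P_{KH}$. Each floor folds $a$ and $b$ once, using four neurons. If $j$ folds precede a layer, three more neurons on its first floor store the nonnegative numbers $1+a_j$, $1+b_j$, and $P_j$, where $P_0=0$. By Step~1, $a_{j+h}$, $b_{j+h}$, and $P_{j+h}$ are then affine functions of the first $h$ floors of that layer, for $1\le h\le H$.
\end{proof}

\textbf{Step 3. Polynomials.}

\begin{theorem}[Product of $d$ numbers]\label{thm:poly}
For all $K,H\ge1$ and $d\ge2$, a 3D network of width $d+5$, depth $(d-1)K$, and height $H$ computes a function $[0,1]^d\to[0,1]$ that is within $(d-1)9^{-KH}$ of $x_1\cdots x_d$ and vanishes whenever some $x_i=0$.
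\end{theorem}

\begin{proof}
Compute $z_1=x_1$ and $z_i=P(z_{i-1},x_i)$, storing the unused inputs in at most $d-2$ further neurons per layer. Each $z_i$ lies in $[0,1]$, and a zero factor forces $z_d=0$. The error bound follows from
\[
|z_i-x_1\cdots x_i|\le9^{-KH}+|z_{i-1}-x_1\cdots x_{i-1}|.\qedhere
\]
\end{proof}

Now take $H=W$. Since $9^{-KW}\le\frac12\,2^{-2KW}$, $7\le4(W+1)$, and $d+5\le4W+d+2$, we recover Theorems 17 and 18 of \cite{fan} with their constants. For a fixed polynomial, compute the monomials in parallel, padding them to a common degree with factors $1$. This gives error $\mathcal O(9^{-KW})$ with depth $\mathcal O(K)$ and $\mathcal O(W)$ neurons per layer.

\textbf{Remark 4.} Chain networks cannot achieve this rate. On the diagonal $x=y$, such a network has at most $L=(W\binom{H+1}2+1)^K$ pieces by Theorem~\ref{thm:upper}. On an interval of length $\ell$, every affine function differs from $x^2$ by at least $\ell^2/8$ somewhere. The error for $xy$ is therefore at least $1/(8L^2)$, which for fixed $K$ decays only polynomially in $W$ and $H$.

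\section{Conclusion}

The piece bound of Fan et al. follows from the fact that a chain outputs only zeros and alternating sums of its inputs. Counting these sums replaces $2^H-1$ by $H(H+1)/2$, and building chains from the top down shows that this factor is the right one. With general links, one folding identity gives the exponential approximation rate. We have not determined the exact maximum for deep networks with one or two chains per layer. It lies between $1+\prod_kn_k$ and $\prod_k(n_k+1)$.

\end{document}
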